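\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\Large\bf OPTIMAL PARALLEL REGULARIZATION OF SYSTEMS OF\\
ACCRETIVE EQUATIONS AND THE GEOMETRY\\ OF BANACH SPACES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\itshape
We determine, in every Banach space, the best accuracy with which a system of
accretive equations can be solved from noisy data under a joint source
condition. It is governed by the smoothness of the norm. We also construct a
globally convergent parallel Newton-type method for accretive equations in
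arbitrary Banach spaces, whose speed is governed by the convexity of the norm.
In $L^p$, $2\le p<\infty$, it solves a system with error
$O(\delta^{1/3}+n^{-2-1/p})$ from $n$ rounds of evaluations at noise level
$\delta$, and no method can improve either term.
\end{abstract}

\section{INTRODUCTION, PRELIMINARIES, AND NOTATIONS}

Let $X$ be a real Banach space. We are concerned with the stable solution of a
consistent system
\begin{equation}\label{sys}
A_i(x)=0,\qquad i=1,\ldots,N,
\end{equation}
where the operators $A_i:X\to X$ are accretive and are known only up to an error
$\delta$. Such systems are in general ill-posed. The common fixed point problem
for nonexpansive mappings is the basic example.

In Hilbert spaces, ill-posed systems have been treated by Kaczmarz-type methods
\cite{BK,HLS} and by parallel iterative regularization and Newton-type methods
\cite{AC09,AC11}. Anh, Buong and Hieu \cite{ABH} carried the parallel methods
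over to Banach spaces. They proved strong convergence, without a rate, of two
parallel iterative regularization methods (PIRMs). For a parallel Newton-type
method they obtained the error $O(\delta^{1/2})$, assuming a good starting point
and the componentwise source condition $x_i^0-x^*=A_i'(x^*)v_i$ with small $v_i$.
Under that condition, however, any one of the equations already yields the
solution $x^*$. To describe what the equations achieve together one needs the
\emph{joint source condition}
\begin{equation}\label{joint}
x^0-x^*=\frac1N\sum_{i=1}^N A_i'(x^*)v_i .
\end{equation}
It follows from the componentwise condition if $x^0$ is the mean of the $x_i^0$,
but it is much weaker. For instance, let $A_1,A_2$ be the coordinate projections
in $\mathbb R^2$. Then \eqref{joint} holds for every $x^0$, while the Newton-type
method of \cite{ABH} with $x_i^0=x^0$ converges to $x^0/2$ instead of $x^*=0$.

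In this paper we ask how accurately \eqref{sys} can be solved under
\eqref{joint}, how many parallel rounds this takes, and what is required of the
space. The answers involve the inverse moduli of convexity $\kappa$ of $X$ and
$\kappa_*$ of $X^*$, defined below.
\begin{itemize}
\item[1)] In every Banach space the best worst-case error is of order
$\kappa_*(\alpha)$, where $\alpha\kappa_*(\alpha)=\delta$. It tends to zero with
$\delta$ if and only if $X$ is uniformly smooth, and it is never of smaller order
than $\delta^{1/3}$ (Theorem \ref{accuracy}).
\item[2)] In every Banach space an accretive equation with Lipschitz derivative
can be solved with residual $O(\kappa(1/n)/n^2)$ in $n$ Newton rounds, from any
starting point. This is optimal in $L^1$ and in $L^p$, $2\le p\le\infty$
(Theorems \ref{newton} and \ref{newtonlow}).
\item[3)] For systems, an explicit PIRM has iteration error $O(\kappa_*(1/n))$,
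and the Newton-type method has iteration error $O(\kappa_*(\beta))$, where
$\beta/\kappa_*(\beta)=\kappa(1/n)/n^2$. For nonsmooth data the first bound is
optimal in all Lebesgue--Bochner spaces with finite exponent. For smooth data the
second is optimal in $L^p$, $2\le p<\infty$ (Theorems \ref{explicit} and
\ref{main}).
\end{itemize}
The lower bounds on rounds allow randomization, derivatives of all orders and any
finite number of processors. No smallness of the $v_i$ is assumed.

The closest earlier results concern one equation in a Hilbert space. There
Lavrentiev regularization has the rate $\delta^{1/2}$ under the range condition
\cite{T}, and the rate $\delta^{1/3}$ appears under variational and adjoint source
conditions \cite{HKR,PMH}. For Newton-type methods, the work of Monteiro and
Svaiter \cite{MS} was recently improved to the optimal residual $n^{-5/2}$, up to
logarithms in \cite{JY,ZW} and without them in \cite{ZC}. These proofs rest on
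inner product identities. We borrow the use of extrapolated implicit steps from
\cite{JY,ZC}, and an inner continuation with a doubling search from \cite{ZC};
the continuation itself goes back to Bakushinskii \cite{B}. Our lower bounds
build on the chain of Jang and Ryu \cite{JR} and on the resisting oracles of
\cite{NY}. To our knowledge, the results for systems are new even in Hilbert
spaces, and those for one equation are new outside them.

We now collect what is needed below. Throughout, $\dim X\ge2$.

\begin{definition}
A pair $(z,d)\in X\times X$ is \emph{admissible} for $s\in[0,1]$ if
$\|z\pm d\|\le1$ and $\|z\|\ge1-s$. We put
\[
\kappa_X(s)=\sup\{\|d\|:(z,d)\text{ is admissible for }s\},\qquad
\kappa=\kappa_X,\quad\kappa_*=\kappa_{X^*}.
\]
\end{definition}

Thus $2\kappa$ is the generalized inverse of the modulus of convexity $\delta_X$.
The space is uniformly convex if and only if $\kappa(0+)=0$, and uniformly smooth
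if and only if $\kappa_*(0+)=0$. In $L^p$, $1<p<\infty$, the function $\kappa(s)$
is of order $s^{1/\max\{p,2\}}$; see \cite{LT}. We use Figiel's inequality
\cite{F}: there is an absolute constant $c_F\ge1$ such that
$\delta_X(\varepsilon)/\varepsilon^2\le c_F\,\delta_X(\eta)/\eta^2$ for
$0<\varepsilon\le\eta\le2$. Put $c_0=\sqrt{2c_F}$.

\begin{lemma}\label{kappa}
The function $\kappa$ is nondecreasing, continuous on $(0,1]$, and
$s\le\kappa(s)\le1$. If $\lambda\ge1$ and $0<\lambda s\le1$, then
\[
\kappa(\lambda s)\le\lambda\kappa(s),\qquad
\kappa(\lambda s)\le c_0\sqrt\lambda\,\kappa(s).
\]
In particular, $\kappa(t)\le(1+t/s)\kappa(s)$ for $t\in[0,1]$ and $s\in(0,1]$.
\end{lemma}

\begin{proof}
Monotonicity and $\kappa\le1$ are clear, and $((1-s)u,su)$ is admissible for $s$
whenever $\|u\|=1$. Let $(z,d)$ be admissible for $\lambda s$, with $d\ne0$, and
write $z=\|z\|u$, $\|u\|=1$. Then $(u+(z-u)/\lambda,\,d/\lambda)$ is admissible
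for $s$. This gives the first inequality, and hence continuity. Next,
$\delta_X(2\|d\|)\le\lambda s$, so Figiel's inequality gives
$\delta_X(\varepsilon)\le s/2$ for $\varepsilon=2\|d\|/(c_0\sqrt\lambda)$.
Therefore $\kappa(s)\ge\varepsilon/2$, which gives the second inequality.
\end{proof}

\begin{definition}
An operator $A:X\to X$ is \emph{accretive} if
$\|x-y\|\le\|x-y+t(A(x)-A(y))\|$ for all $x,y\in X$ and $t>0$. It is
\emph{$K$-smooth} if it is Fr\'echet differentiable and
$\|A'(x)-A'(y)\|\le K\|x-y\|$ for all $x,y\in X$.
\end{definition}

If $T$ is nonexpansive, then $I-T$ is accretive. By Martin's theorem \cite{M}, a
continuous accretive operator $A:X\to X$ is $m$-accretive, that is,
$(I+tA)^{-1}$ is defined on all of $X$ and is nonexpansive. This applies also to
the derivative $A'(x)$ of a differentiable accretive operator. For $G=A+\alpha I$
with $\alpha>0$, accretivity of $A$ gives
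\begin{equation}\label{strong}
\|x-y+t(G(x)-G(y))\|\ge(1+t\alpha)\|x-y\|,\qquad
\|G(x)-G(y)\|\ge\alpha\|x-y\|.
\end{equation}

\begin{definition}
An \emph{$n$-round method} knows $X$, $x^0$ and the constants of the problem
class. In each round it chooses any finite number of points and learns the germs
of the given operators at these points, hence their values and all existing
derivatives. After $n$ rounds it returns a point of $X$. Its choices may depend
measurably on earlier answers and on a random seed, and its error is measured in
expectation. Other computations, such as solving linear equations with
derivatives already evaluated, are not counted.
\end{definition}

Our upper bounds use deterministic methods that evaluate only the operators and
their first derivatives. The lower bounds on rounds use the following lemma.

\begin{lemma}\label{hide}
Let $m>n$ and $w>0$. For $1\le k\le m$ and $\nu\in\mathbb N$ let $p_{k,\nu}$ be
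continuous seminorms on $X$ such that $p_{k,\nu}(x)\to0$ as $\nu\to\infty$ for
each $x$. To each $(\nu_1,\ldots,\nu_m)$ let there correspond a finite family of
operators, and put
\[
U_k=\{x: p_{j,\nu_j}(x)<w\ \text{for }k\le j\le m\}.
\]
Suppose that for every $k\le n$ the family coincides on $U_k$ with a truncated
family that depends only on $\nu_1,\ldots,\nu_k$. Then for every $n$-round method
there are $\nu_1,\ldots,\nu_m$ for which the output lies in $U_{n+1}$ with
probability at least $1/2$.
\end{lemma}

\begin{proof}
Consider the fictitious run in which round $k$ is answered by the $k$th truncated
family, and regard the output as the point of round $n+1$. The points of the
rounds up to $k$ are finite in number and depend only on the seed and on
$\nu_1,\ldots,\nu_{k-1}$. By dominated convergence we can therefore choose
$\nu_1,\ldots,\nu_m$ successively so that, for each $k$, with probability at least
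$1-1/(2m)$ we have $p_{k,\nu_k}<w$ at all points of the rounds up to
$\min\{k,n+1\}$. With probability at least $1/2$ all these events occur, and then
the points of round $k$ lie in $U_k$ for every $k\le n+1$. Since $U_k$ is open,
the true run then coincides with the fictitious one, by induction on $k$.
\end{proof}

\begin{example}\label{chain}
For $w>0$ let $\phi$ be the odd function that equals $0$ on $[0,w]$,
$(t-w)^2/(4w)$ on $[w,3w]$, and $t-2w$ on $[3w,\infty)$. Then $0\le\phi'\le1$,
$|\phi(t)-t|\le2w$, and $\phi$ is $1/(2w)$-smooth.

Let $Z=L^r(0,m)$, $1\le r\le\infty$. Let $e_{k,\nu}(t)$ equal
$\operatorname{sign}\sin(2^\nu\pi t)$ on $(k-1,k)$ and zero elsewhere, and put
$\xi_{k,\nu}(u)=\int e_{k,\nu}u$. Then $\xi_{k,\nu}(u)\to0$ as $\nu\to\infty$.
Writing $e_k=e_{k,\nu_k}$ and $\xi_k=\xi_{k,\nu_k}$, we have
$\|\sum t_ke_k\|=\|(t_k)\|_{\ell^r}$ and $\|(\xi_k(u))\|_{\ell^r}\le\|u\|$.
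Hence, for $b>0$, the mapping
\[
W(u)=be_1+\sum_{k=1}^{m-1}\phi(\xi_k(u))\,e_{k+1}
\]
is nonexpansive and $1/(2w)$-smooth. Where $|\xi_j(u)|<w$ for all $j\ge k$, only
the terms with index less than $k$ survive, and these depend only on
$\nu_1,\ldots,\nu_k$. So Lemma \ref{hide} applies to $W$.
\end{example}

Section 2 determines the attainable accuracy and analyzes an explicit PIRM.
Section 3 constructs the Newton-type method, first for one equation and then for
systems, and proves its optimality.

\section{SYSTEMS UNDER A JOINT SOURCE CONDITION}

We fix $N\ge2$, $K>0$ and $0<\delta\le1$, and impose the following conditions.
\begin{itemize}
\item[S1.] $A_i=I-T_i$, where $T_i:X\to X$ is nonexpansive and $K$-smooth.
\item[S2.] System \eqref{sys} has a solution $x^*$ satisfying \eqref{joint} with
$\|v_i\|\le1$.
\item[S3.] The given operators are $A_i^\delta=I-T_i^\delta$, where $T_i^\delta$
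is nonexpansive and $\|A_i^\delta(x)-A_i(x)\|\le\delta$ for all $x\in X$.
\end{itemize}
A bound $\|v_i\|\le\sigma$ reduces to S2 by scaling, with $K\sigma$ and
$\delta/\sigma$ in place of $K$ and $\delta$. General smooth accretive operators
are reduced to S1 in Remark \ref{general}. The letters $c,C$ denote positive
constants, which depend at most on $K$ unless stated otherwise.

By Lemma \ref{kappa} there is a unique $\alpha(\delta)\in(0,\sqrt\delta\,]$ with
\[
\alpha(\delta)\,\kappa_*(\alpha(\delta))=\delta .
\]
Put $A^\delta=\frac1N\sum A_i^\delta$ and $M=3+K/2$. For $\alpha>0$ let $x_\alpha$
be the unique solution of the regularized equation
\begin{equation}\label{reg}
A^\delta(x)+\alpha(x-x^0)=0 .
\end{equation}

\begin{lemma}\label{bias}
Under {\rm S1--S3}, for $0<\alpha\le1$,
\[
\|x_\alpha-x^*\|\le2\kappa_*(\alpha)+\frac{K\alpha}2+\frac\delta\alpha .
\]
In particular, $\|x_\alpha-x^*\|\le M\kappa_*(\alpha)$ for
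$\alpha(\delta)\le\alpha\le1$.
\end{lemma}

\begin{proof}
Put $h=x_\alpha-x^*$. We may assume that $\|h\|>\kappa_*(\alpha)$. Choose unit
functionals $\ell,\ell_i$ with $\ell(h)=\|h\|$ and
$\ell_i(h-\alpha v_i)=\|h-\alpha v_i\|$. The vector
\[
T_i(x_\alpha)-T_i(x^*+\alpha v_i)=h-\alpha v_i-A_i(x_\alpha)+A_i(x^*+\alpha v_i)
\]
has norm at most $\ell_i(h-\alpha v_i)$. Moreover, $A_i(x^*+\alpha v_i)$ is within
$K\alpha^2/2$ of $\alpha A_i'(x^*)v_i$. Applying $\ell$, we get
\begin{equation}\label{one}
\ell\big(\alpha A_i'(x^*)v_i-A_i(x_\alpha)\big)
\le\frac{K\alpha^2}2+(\ell_i-\ell)(h-\alpha v_i).
\end{equation}
Let $s_i=1-\ell_i(h)/\|h\|\in[0,2]$. Evaluation at $h$ shows that
$\|(\ell+\ell_i)/2\|\ge1-s_i/2$. Hence
\[
\|\ell-\ell_i\|\le2\kappa_*(s_i/2)\le(2+s_i/\alpha)\kappa_*(\alpha),
\]
and therefore
\[
(\ell_i-\ell)(h-\alpha v_i)\le-s_i\|h\|+(2\alpha+s_i)\kappa_*(\alpha)
\le2\alpha\kappa_*(\alpha).
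\]
Now average \eqref{one} over $i$. By \eqref{joint}, \eqref{reg} and S3, the average
of the left-hand sides is at least
\[
\ell\big(\alpha(x^0-x^*)+\alpha(x_\alpha-x^0)\big)-\delta=\alpha\|h\|-\delta .
\]
This proves the first estimate. For $\alpha\ge\alpha(\delta)$, both $\alpha$ and
$\delta/\alpha$ are at most $\kappa_*(\alpha)$.
\end{proof}

To show that this estimate is sharp, we convert a nearly flat piece of the dual
unit sphere into a pair of equations.

\begin{lemma}\label{pair}
For $0<\alpha\le1$ there are $f,g\in X^*$ and unit vectors $a,v\in X$ such that
\[
\|f\pm g\|<1,\qquad f(a)=1-\alpha,\qquad g(v)\ge\tfrac14\kappa_*(\alpha).
\]
If $X=L^r([0,1];Y)$, with $1\le r<\infty$ and $Y$ a Banach space, one may require
in addition that $g(a)=0$.
\end{lemma}

\begin{proof}
Take a pair $(f,g)$ in $X^*$, admissible for $\alpha/2$, with
$\|g\|>\frac12\kappa_*(\alpha/2)\ge\frac14\kappa_*(\alpha)$. After multiplying it
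by a number slightly less than $1$, we have $\|f\pm g\|<1$ and can choose $a,v$
with $f(a)>1-\alpha$ and $g(v)>\frac14\kappa_*(\alpha)$. By convexity, shrinking
$f$ preserves $\|f\pm g\|<1$, so we can arrange that $f(a)=1-\alpha$.

If $X=L^r([0,1];Y)$, then $X$ is isometric to $L^r([0,1];X)$. Let $\rho$ be a
$\pm1$-valued function of mean zero on $[0,1]$. In the latter space take the
functionals $x\mapsto\int f(x(t))\,dt$ and $x\mapsto\int\rho(t)g(x(t))\,dt$, the
constant function $a$, and the function $\rho v$.
\end{proof}

In the following constructions two operators, marked $+$ and $-$, are each
repeated $\lfloor N/2\rfloor$ times. If $N$ is odd, one more copy is added, with
source element zero. We put $\mu=2\lfloor N/2\rfloor/N\ge2/3$ and take $x^0=0$.

Let $E(\delta)$ be the infimum of the worst-case error $\|x-x^*\|$ under S1--S3,
taken over all rules that assign a point $x$ to the data
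$(A_1^\delta,\ldots,A_N^\delta)$.

\begin{theorem}\label{accuracy}
In every Banach space $X$,
\[
\tfrac1{16}\,\kappa_*(\alpha(\delta))\le E(\delta)\le M\kappa_*(\alpha(\delta)).
\]
The lower bound holds already for affine systems with a unique solution and noise
in the right-hand sides only, and also for randomized rules. Consequently,
$E(\delta)\to0$ as $\delta\to0$ if and only if $X$ is uniformly smooth, and in
every space $E(\delta)\ge c\,\delta^{1/3}$.
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{bias}. For the lower bound apply Lemma \ref{pair}
with $\alpha=\alpha(\delta)$ and put $B_\pm x=x-(f\pm g)(x)\,a$. Since
$(f\pm g)(a)\le1$, we have $|g(a)|\le\alpha$. Hence
\[
\|B_\pm a\|\le2\alpha,\qquad B_+v+B_-(-v)=-2g(v)\,a .
\]
The system $B_\pm x=0$ has the unique solution $0$ and satisfies S1 and S2. Let
$x^*=\frac18\kappa_*(\alpha)a$. The system $B_\pm(x-x^*)=0$ has the unique solution
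$x^*$ and satisfies S1. It satisfies S2 with the source elements $\pm tv$, where
$t=\kappa_*(\alpha)/(8\mu g(v))\le1$. Finally,
$\|B_\pm x^*\|\le\alpha\kappa_*(\alpha)=\delta$, so the operators $B_\pm$ are
legitimate data for both systems. On one of the two, the expected error is at
least $\|x^*\|/2$.

The criterion for $E(\delta)\to0$ follows because $\alpha(\delta)\to0$.
Lemma \ref{kappa} gives $\alpha\le c_0^2\kappa_*(\alpha)^2$, hence
$\delta\le c_0^2\kappa_*(\alpha(\delta))^3$.
\end{proof}

Next we turn to the number of rounds. Both of our methods follow the curve
$x_\alpha$ along the values $\alpha_j=2^{-j}$. Put $\omega_j=M\kappa_*(\alpha_j)$.

\begin{lemma}\label{follow}
Assume {\rm S1--S3} and $\alpha_J\ge\alpha(\delta)$. Suppose that for
$j=1,\ldots,J$ we have a procedure that turns any point within $5\omega_j$ of
$x_{\alpha_j}$ into a point within $\omega_j$ of $x_{\alpha_j}$. Applied in turn,
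starting from $z_0=x^0$, these procedures give points $z_j$ with
$\|z_j-x^*\|\le2\omega_j$.
\end{lemma}

\begin{proof}
Since $\|A_i'(x^*)\|\le2$, we have $\|x^0-x^*\|\le2\le2\omega_0$. Suppose the claim
holds for $j-1$. As $\omega_{j-1}\le2\omega_j$, Lemma \ref{bias} gives
$\|z_{j-1}-x_{\alpha_j}\|\le5\omega_j$. Thus $\|z_j-x_{\alpha_j}\|\le\omega_j$, and
Lemma \ref{bias} gives the claim for $j$.
\end{proof}

The first method is the explicit PIRM of \cite{ABH} with step size
$1/(1+\alpha)$, which is also a form of Halpern's iteration \cite{H}:
\begin{equation}\label{pirm}
z^i=z-\frac1{1+\alpha}\big\{A_i^\delta(z)+\alpha(z-x^0)\big\},\quad i=1,\ldots,N,
\qquad z^+=\frac1N\sum_{i=1}^Nz^i .
\end{equation}
The next lemma supplies the lower bounds for both methods.

\begin{lemma}\label{hard}
Let $X=L^r([0,1];Y)$, $1\le r<\infty$, and let
\[
m=2n,\quad0<\theta\le\frac14,\quad0<\alpha\le\frac\theta{2m},\quad
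b=\frac{\kappa_*(\alpha)}{24m^{1/r}},\quad0<w\le\frac b{20m}.
\]
For every $n$-round method there are two systems of the form $I-T_i$, with strict
contractions $T_i$, that satisfy {\rm S2} and have the following properties. The
first is $\theta/(2w)$-smooth. The second is affine and differs from the first by
at most $mw$ on $X$. With probability at least $1/2$, the output of the method on
the first system is at distance at least $\kappa_*(\alpha)/240$ from the solution
of each system.
\end{lemma}

\begin{proof}
Take $f,g,a,v$ from Lemma \ref{pair}, with $g(a)=0$, and put
$\zeta=1-\alpha\ge1/2$. Identify the ambient space with $L^r((0,m);X)$. With $W$
from Example \ref{chain}, define
\[
S=(1-\theta)I+\theta W\ \text{ on }Z,\qquad
T_\pm(x)=S\big((f\pm g)\circ x\big)\,a .
\]
These are $\theta/(2w)$-smooth strict contractions, and they form the first
system. For the second, replace $\phi$ by the identity. This changes $T_\pm$ by at
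most $2\theta wm^{1/r}\le mw$. The next two paragraphs apply to both systems.

Put $\lambda=\theta/(\theta+\alpha/\zeta)$. Then $\lambda\ge m/(m+1)$, so
$\lambda^m\ge1/e$. Define $u=\sum u_ke_k$ by $u_1=\lambda b$ and
$u_{k+1}=\lambda\phi(u_k)$. By induction,
\[
b\ge u_k\ge\lambda^kb-2(k-1)w\ge b/4 .
\]
We have $W(u)=u/\lambda$, hence $S(u)=u/\zeta$. Since $(f\pm g)(a)=\zeta$, the
function $x^*=\zeta^{-1}u\,a$ is the common fixed point of $T_+$ and $T_-$.

For $\psi\in Z$ the operators $A_\pm=I-T_\pm$ satisfy
\[
A_+'(x^*)(\psi v)+A_-'(x^*)(-\psi v)=-2g(v)\,\big(S'(u)\psi\big)\,a .
\]
As $\|S'(u)-I\|\le2\theta\le1/2$, we may take
$\psi=(\mu\zeta g(v))^{-1}S'(u)^{-1}u$. Then \eqref{joint} holds with the source
elements $\pm\psi v$, and $\|\psi\|\le24bm^{1/r}/\kappa_*(\alpha)=1$.

Apply Lemma \ref{hide} to the first system, with
$p_{k,\nu}(x)=|\xi_{k,\nu}(f\circ x)|+|\xi_{k,\nu}(g\circ x)|$. With probability at
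least $1/2$ the output $x$ satisfies $|\xi_k(f\circ x)|<w$ for $n<k\le2n$. On the
other hand, $\xi_k(f\circ x^*)=u_k\ge b/4$ for either system. Hence
\[
\|x-x^*\|\ge n^{1/r}(b/4-w)\ge n^{1/r}b/5\ge\kappa_*(\alpha)/240 .\qedhere
\]
\end{proof}

Let $E_1(n,\delta)$ be the smallest worst-case error of an $n$-round method under
S1--S3.

\begin{theorem}\label{explicit}
In every Banach space the explicit PIRM \eqref{pirm} gives
\[
E_1(n,\delta)\le C\big\{\kappa_*(\alpha(\delta))+\kappa_*(1/n)\big\}.
\]
If $X=L^r([0,1];Y)$, with $1\le r<\infty$ and $Y$ any Banach space, the reverse
inequality holds with an absolute constant $c$ in place of $C$.
\end{theorem}

\begin{proof}
The mapping $z\mapsto z^+$ is a contraction with factor $1/(1+\alpha)$ and fixed
point $x_\alpha$. So $3\cdot2^j$ steps with $\alpha=\alpha_j$ reduce the distance
to $x_{\alpha_j}$ by a factor of at least $8$, as Lemma \ref{follow} requires. The
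first $J$ stages take fewer than $6\cdot2^J$ rounds. Take the largest $J$ with
$\alpha_J\ge\max\{\alpha(\delta),6/n\}$, or $J=0$ if there is none. Lemmas
\ref{follow} and \ref{kappa} give the upper bound.

For the lower bound, the term $\kappa_*(\alpha(\delta))$ comes from Theorem
\ref{accuracy}. To obtain the other term, use Lemma \ref{hard} with $\theta=1/4$,
$\alpha=1/(16n)$ and $w\le\delta/m$. The affine system is the exact one, and the
first system is the data.
\end{proof}

\section{NEWTON-TYPE METHODS FOR SMOOTH ACCRETIVE OPERATORS}

If the given operators are smooth, their derivatives can be used to reduce the
number of rounds. The speed is described by
\[
\Psi(n)=\frac{\kappa(1/n)}{n^2}.
\]
By Lemma \ref{kappa}, for $1\le m\le n$,
\begin{equation}\label{psi}
n^{-3}\le\Psi(n)\le n^{-2},\qquad
(n/m)^2\,\Psi(n)\le\Psi(m)\le(n/m)^3\,\Psi(n).
\end{equation}

In the next three lemmas $H$ is accretive and $L$-smooth, $L>0$, and all constants
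are absolute. Let $\hat x$ solve $x+H(x)=p$. The Newton step $y^+=y+s$, where
$(I+H'(y))s=p-y-H(y)$, satisfies
\begin{equation}\label{step}
\|y^+-\hat x\|\le\frac L2\|y-\hat x\|^2,\qquad
\|y^++H(y^+)-p\|\le\frac L2\|s\|^2 .
\end{equation}
Both estimates follow from Taylor's formula and $\|(I+H'(y))^{-1}\|\le1$.

\begin{lemma}\label{inner}
Given $y$ and $p$, one can find $x$ with $L\|x+H(x)-p\|\le1/4$ in at most
$C(1+L\|y-\hat x\|)$ rounds, without knowing $\|y-\hat x\|$.
\end{lemma}

\begin{proof}
Put $r=\|y-\hat x\|$ and $\widetilde H=H+y-p$. For $0\le t\le1$ let $u(t)$ solve
$u+t\widetilde H(u)=y$, so that $u(0)=y$ and $u(1)=\hat x$. For $t<t'$,
\[
u(t')+t\widetilde H(u(t'))=y+(1-t/t')(u(t')-y).
\]
Hence $\|u(t)-u(t')\|\le(1-t/t')\|u(t')-y\|$. The choice $t'=1$ shows that
$\|u(t)-y\|\le2r$ for all $t$. Thus, for any integer $Q\ge1$,
\[
\|u(i/Q)-u((i-1)/Q)\|\le2r/i,\qquad1\le i\le Q .
\]
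Starting from $y$, make one Newton step for each of the equations with
$t=1/Q,2/Q,\ldots,1$. By \eqref{step}, the distance $\varepsilon_i$ from the $i$th
iterate to $u(i/Q)$ satisfies
\[
\varepsilon_0=0,\qquad
\varepsilon_i\le\frac{Li}{2Q}\Big(\varepsilon_{i-1}+\frac{2r}i\Big)^2 .
\]
Suppose that $Q\ge8Lr$. If $\varepsilon_{i-1}\le2r/i$, then
$\varepsilon_i\le r/i\le2r/(i+1)$. By induction, $L\varepsilon_Q\le Lr/Q\le1/8$.
One more Newton step with $t=1$ has $L\|s\|\le1/8+1/128$, so by \eqref{step} its
result passes the required test.

Now try $Q=1,2,4,\ldots$ until the test is passed. A trial costs $Q+2$ rounds, and
the bound follows.
\end{proof}

We shall approximate the implicit Euler sequence
\begin{equation}\label{euler}
x_k+H(x_k)=x_{k-1},\qquad g_k=H(x_k).
\end{equation}
The errors allowed by Lemma \ref{inner} would accumulate along this sequence. The
relative error criteria that prevent this in Hilbert spaces depend on the inner
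product. Instead, we keep correcting all earlier steps in parallel while the
sequence advances.

\begin{lemma}\label{sweep}
Given $x_0$ and $m\ge1$, one can find $y$ with $\|H(y)\|\le\|g_m\|+2/L$ in at most
$C\big(m+L\sum_{k=1}^m\|g_k-g_{k-1}\|\big)$ rounds, where $g_0=H(x_0)$.
\end{lemma}

\begin{proof}
Put $y_0=x_0$ and $y_{-1}=x_{-1}=x_0+g_0$. At step $k$ we hold points
$y_1,\ldots,y_k$ whose defects $d_j=y_j+H(y_j)-y_{j-1}$ satisfy
\begin{equation}\label{inv}
L\|d_j\|\le\tfrac14\,2^{j-k},\qquad1\le j\le k .
\end{equation}
Since $(I+H)^{-1}$ is nonexpansive, this implies
$L\|y_j-x_j\|\le L\sum_{i\le j}\|d_i\|\le1/2$.

To pass from $k$ to $k+1$, first evaluate $H$ and $H'$ at $y_1,\ldots,y_k$. This is
one round. Solve
\[
s_0=0,\qquad(I+H'(y_j))s_j=s_{j-1}-d_j,\quad1\le j\le k,
\]
and replace $y_j$ by $y_j+s_j$. We have
$L\|s_j\|\le L\sum_{i\le j}\|d_i\|\le\frac12\,2^{j-k}$. The new $j$th defect is the
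Taylor remainder $H(y_j+s_j)-H(y_j)-H'(y_j)s_j$, formed with the old $y_j$.
Therefore it satisfies
\[
L\|d_j\|\le\tfrac12(L\|s_j\|)^2\le\tfrac18\,4^{j-k}\le\tfrac14\,2^{j-k-1},
\]
which is the bound required at step $k+1$.

Next obtain $y_{k+1}$ from Lemma \ref{inner}, with $p=y_k$ and starting point
$2y_k-y_{k-1}$. This establishes \eqref{inv} for $k+1$. The starting point is
within $3/(2L)$ of $2x_k-x_{k-1}=x_k-g_k$. The exact solution $(I+H)^{-1}y_k$ is
within $1/(2L)$ of $x_{k+1}=x_k-g_{k+1}$. So the step costs at most
$C(1+L\|g_{k+1}-g_k\|)$ rounds.

Finally, $H(y_m)=y_{m-1}-y_m+d_m$ is within $2/L$ of $x_{m-1}-x_m=g_m$.
\end{proof}

The convexity of the norm enters only through the following estimate. It is a
quantitative form of the strong nonexpansiveness of resolvents \cite{BR}.

\begin{lemma}\label{variation}
The sequence \eqref{euler} satisfies
$\sum_{k=1}^m\|g_k-g_{k-1}\|\le4m\,\kappa(1/m)\,\|g_0\|$.
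\end{lemma}

\begin{proof}
Put $\gamma_k=\|g_k\|$. Since $x_{k-1}-x_k=g_k$, accretivity gives
$\gamma_k\le\|g_k+t(g_{k-1}-g_k)\|$ for all $t>0$. The values $t=1$ and $t=1/2$
yield $\gamma_k\le\gamma_{k-1}$ and $\gamma_k\le\|(g_k+g_{k-1})/2\|$. If
$\gamma_{k-1}>0$, the definition of $\kappa$ and Lemma \ref{kappa} give
\[
\|g_k-g_{k-1}\|\le2\gamma_{k-1}\,\kappa\Big(1-\frac{\gamma_k}{\gamma_{k-1}}\Big)
\le2\kappa(1/m)\big\{\gamma_{k-1}+m(\gamma_{k-1}-\gamma_k)\big\}.
\]
The resulting bound is trivial if $\gamma_{k-1}=0$. Sum over $k$.
\end{proof}

\begin{theorem}\label{newton}
There is an absolute constant $C_0$ with the following property. Let $X$ be any
Banach space, and let $A:X\to X$ be accretive and $K$-smooth, with a zero $x^*$
such that $\|x^*-x^0\|\le R$. For every $n\ge1$, a deterministic $n$-round method
finds a point $x$ with
\[
\|A(x)\|\le C_0KR^2\,\frac{\kappa(1/n)}{n^2}.
\]
Apart from evaluating $A$, $A'$ and norms, the method only forms linear
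combinations and solves linear equations with operators $A'(y)+\lambda I$,
$\lambda>0$.
\end{theorem}

\begin{proof}
Put $G_\tau(x)=A(x)+\tau(x-x^0)$. The zero of $G_\tau$ is $(I+A/\tau)^{-1}x^0$,
which is within $R$ of $x^*$, hence within $2R$ of $x^0$. Call a point $x$
\emph{$\tau$-good} if $\|G_\tau(x)\|\le\tau R$. By \eqref{strong}, such a point
satisfies $\|x-x^0\|\le3R$, and therefore $\|A(x)\|\le4\tau R$.

Let $\tau_0=4KR$. Make one Newton step from $x^0$ for the equation
$x+A(x)/\tau_0=x^0$, for which $L=1/(4R)$. By \eqref{step}, the step has length at
most $5R/2$ and leaves a defect of at most $25R/32$. The result is $\tau_0$-good.

Now let $\tau\le2KR$, and suppose that $x_0$ is $2\tau$-good. Then
$\|G_\tau(x_0)\|\le5\tau R$. Let $m$ be the least positive integer with
$KR\Psi(m)\le\tau$. We claim that $O(m)$ rounds suffice to find a $\tau$-good
point. Observe first that
\begin{equation}\label{mbound}
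\tau m^2\le4KR .
\end{equation}
This is clear for $m=1$, and otherwise $\tau<KR\Psi(m-1)\le KR/(m-1)^2$.

Apply Lemma \ref{sweep} with
\[
\eta=\frac9{\tau m},\qquad H=\eta G_\tau,\qquad L=\eta K .
\]
Inequality \eqref{strong}, applied to $H$ at $x_{k-1},x_k$ with $t=1$, gives
$\|g_{k-1}\|\ge(1+\eta\tau)\|g_k\|$. Hence $\|g_m\|\le\|g_0\|/10\le\eta\tau R/2$.
By \eqref{mbound}, the resulting point $y$ satisfies
\[
\|G_\tau(y)\|\le\frac{\tau R}2+\frac2{K\eta^2}
=\frac{\tau R}2+\frac{2\tau^2m^2}{81K}\le\tau R .
\]
Moreover, Lemma \ref{variation} gives
\[
L\sum_{k=1}^m\|g_k-g_{k-1}\|\le20K\eta^2\tau R\,m\,\kappa(1/m)
=1620\,m\,\frac{KR\Psi(m)}\tau\le1620\,m .
\]
This proves the claim.

Fix an integer $\nu\ge1$. Carry out this construction for $\tau=2^{-j}\tau_0$,
$j=1,\ldots,J$, where $J$ is the largest integer with
$2^{-J}\tau_0\ge KR\Psi(\nu)$. The last point satisfies
$\|A(x)\|\le8KR^2\Psi(\nu)$. By \eqref{psi}, stage $J-l$ has
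$m\le\lceil2^{-l/3}\nu\rceil$, and $J\le\log_2(4\nu^3)$. The total number of rounds
is therefore at most $C_1\nu$, with $C_1$ absolute. If $n\ge C_1$, take
$\nu=\lfloor n/C_1\rfloor$ and use \eqref{psi}. Otherwise the $\tau_0$-good point
already satisfies the assertion.
\end{proof}

\begin{remark}
At most $n$ points are evaluated in each round. If only one evaluation per round
is allowed, omit the parallel corrections in Lemma \ref{sweep}. Instead, continue
Newton's method for each $y_k$ until $L\|d_k\|\le1/(4m)$. By \eqref{step} this
takes $O(\log\log(m+2))$ further steps, and the bound $L\|y_j-x_j\|\le1/2$ is
preserved. So $O(n\log\log(n+2))$ sequential evaluations suffice in Theorem
\ref{newton}.
\end{remark}

The case $q=2$ of the next theorem is known for deterministic sequential methods
\cite{JY}.

\begin{theorem}\label{newtonlow}
Let $X=L^q[0,1]$, where $q=1$ or $2\le q\le\infty$. For every $n$-round method
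there is an operator $A$ as in Theorem \ref{newton} on which the expected residual
is at least $cKR^2\Psi(n)$, with $c$ absolute. Thus the optimal residual is of
order $KR^2n^{-2}$ in $L^1$ and $KR^2n^{-2-1/q}$ in $L^q$, $2\le q\le\infty$.
\end{theorem}

\begin{proof}
By scaling we may take $R=1$ and $x^0=0$. Put $m=n+1$.

Let $q\ge2$. For finite $q$, Clarkson's inequality gives
$\kappa(s)\le(qs)^{1/q}\le2s^{1/q}$. So $\Psi(n)\le2n^{-2-1/q}$, and this also
holds for $q=\infty$. Identify $X$ with $L^q(0,m)$. In Example \ref{chain} take
$b=m^{-1/q}$ and $w=b/(4m)$, and put $A=2Kw(I-W)$. This operator is accretive and
$K$-smooth. It vanishes at $\sum u_ke_k$, where $u_1=b$ and
$u_{k+1}=\phi(u_k)\in[0,b]$, and this point has norm at most $1$.

By Lemma \ref{hide} we may assume that, with probability at least $1/2$, the output
$u$ satisfies $|\xi_m(u)|<w$. Since $\phi(t)\ge t-2w$, we then have
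\[
\sum_{k=1}^m\xi_k(u-W(u))\le\xi_m(u)-b+2(m-1)w\le-b/2 .
\]
H\"older's inequality gives $\|u-W(u)\|\ge1/(2m)$, so
$\|A(u)\|\ge\frac14Km^{-2-1/q}$.

Let $q=1$. Partition $[0,1]$ into sets $D_{k,\nu}$ of positive measure, where
$1\le k\le m$ and $\nu\in\mathbb N$, and let $P$ be the associated conditional
expectation. Now let $e_{k,\nu}$ be the normalized indicator of $D_{k,\nu}$ and
$\xi_{k,\nu}(u)=\int_{D_{k,\nu}}u$. Abbreviate these to $e_k,\xi_k$ as before, and
set $e_{m+1}=0$. With $w=1/(3m)$ define
\[
B(u)=\sum_{k=1}^m\phi(\xi_k(u))(e_k-e_{k+1})-we_1,\qquad A=Kw\,(I-P+B).
\]
The mapping $P-B$ is nonexpansive. Indeed, an increment $\Delta$ of $\xi_k$
contributes $(1-t)\Delta e_k+t\Delta e_{k+1}$ for some $t\in[0,1]$, and the other
sets of the partition contribute as they do to $P$. Hence $A$ is accretive. It is
$K$-smooth and vanishes at the unit vector $3w\sum e_k$. Lemma \ref{hide} applies
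as before. If $|\xi_m(u)|<w$, then $\int A(u)=Kw\int B(u)=-Kw^2$. Thus
$\|A(u)\|\ge K/(9m^2)$, which suffices because $\Psi(n)\le n^{-2}$.
\end{proof}

We return to system \eqref{sys} and add one condition on the data.
\begin{itemize}
\item[S4.] The given operators $A_i^\delta$ are $K$-smooth.
\end{itemize}
Let $E_2(n,\delta)$ be the smallest worst-case error of an $n$-round method under
S1--S4. Put $\chi(s)=s/\kappa_*(s)$. By Lemma \ref{kappa}, $\chi$ is continuous and
nondecreasing on $(0,1]$, $\chi(1)=1$, and
\begin{equation}\label{chi}
\chi(\lambda s)\ge c_0^{-1}\sqrt\lambda\,\chi(s)\quad(\lambda\ge1,\ \lambda s\le1),
\qquad\chi(s)\le c_0\sqrt s .
\end{equation}
So there is a smallest $\beta(n)\in(0,1]$ with $\chi(\beta(n))=\Psi(n)$. From
\eqref{psi} and \eqref{chi} we get
\begin{equation}\label{beta}
\beta(n)\ge c_0^{-2}n^{-6},\qquad
\beta(\nu)\le c_0^2(n/\nu)^6\beta(n)\quad(\nu\le n).
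\end{equation}

\begin{theorem}\label{main}
In every Banach space,
\[
E_2(n,\delta)\le C\big\{\kappa_*(\alpha(\delta))+\kappa_*(\beta(n))\big\}.
\]
Suppose that $X=L^q([0,1];Y)$, $2\le q<\infty$, and that $\kappa(s)\le Ds^{1/q}$
for all $s$. Then the reverse inequality holds, with a constant $c$ depending only
on $K$ and $D$ in place of $C$.
\end{theorem}

\begin{proof}
Fix an integer $\nu\ge1$, and let $J\ge0$ be the largest integer with
$\alpha_J\ge\max\{\alpha(\delta),\beta(\nu)\}$. At stage $j$ of Lemma \ref{follow}
apply Theorem \ref{newton} to the accretive $K$-smooth operator
\[
x\mapsto A^\delta(x)+\alpha_j(x-x^0),
\]
with starting point $z_{j-1}$, radius $R=5\omega_j$ and $n_j$ rounds. Each
processor evaluates its own $A_i^\delta$ and its derivative, and the results are
averaged. By \eqref{strong}, the output is within $\omega_j$ of $x_{\alpha_j}$
provided that
\begin{equation}\label{need}
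25\,C_0KM\,\Psi(n_j)\le\chi(\alpha_j).
\end{equation}
For $j=J-l$, inequality \eqref{chi} gives
$\chi(\alpha_j)\ge c_0^{-1}2^{l/2}\Psi(\nu)$. Choose an integer $\Lambda\ge1$ with
$\Lambda^2\ge25c_0C_0KM$, and put $n_j=\Lambda\lceil2^{-l/6}\nu\rceil$. Then
\eqref{psi} gives $\Psi(n_j)\le\Lambda^{-2}2^{l/2}\Psi(\nu)$, so \eqref{need}
holds.

By \eqref{beta}, $J\le\log_2(c_0^2\nu^6)$. Hence $\sum n_j\le C_2\nu$, where $C_2$
depends only on $K$. The error is at most
\[
2\omega_J\le4M\kappa_*\big(\max\{\alpha(\delta),\beta(\nu)\}\big).
\]
If $n\ge C_2$, take $\nu=\lfloor n/C_2\rfloor$ and use \eqref{beta}. If $n<C_2$,
return $x^0$. Its error is at most $2$, while $\kappa_*(\beta(n))\ge\beta(n)\ge c$.
This proves the upper bound.

For the lower bound, the term $\kappa_*(\alpha(\delta))$ comes from Theorem
\ref{accuracy}, whose data are affine. For the other term use Lemma \ref{hard} with
$r=q$, $w=b/(20m)$ and $\theta=\min\{K,1\}\,w$. The first system of that lemma then
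satisfies S1 and S2, and we give it to the method without noise. The requirement
$\alpha\le\theta/(2m)$ reads
\[
\chi(\alpha)\le\frac{\min\{K,1\}}{960\,(2n)^{2+1/q}} .
\]
Since $\chi(\beta(n))=\Psi(n)\le Dn^{-2-1/q}$, it follows from \eqref{chi} that
this holds for $\alpha=\beta(n)/\lambda$, with some $\lambda\ge1$ depending only on
$K$ and $D$. The expected error is then at least
$\kappa_*(\alpha)/480\ge\kappa_*(\beta(n))/(480\lambda)$.
\end{proof}

\begin{example}
Let $X=L^p[0,1]$ with $2\le p<\infty$. Then $\kappa(s)$ and $\kappa_*(s)$ are of
order $s^{1/p}$ and $s^{1/2}$. Up to constants depending on $p$ and $K$,
\[
E(\delta)\asymp\delta^{1/3},\qquad
E_1(n,\delta)\asymp\delta^{1/3}+n^{-1/2},\qquad
E_2(n,\delta)\asymp\delta^{1/3}+n^{-2-1/p}.
\]
In $L^2$, the number of rounds needed to reach the best accuracy is thus of order
$\delta^{-2/3}$ for nonsmooth data and $\delta^{-2/15}$ for smooth data. In
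particular, no method retains under \eqref{joint} either the error $\delta^{1/2}$
or the geometric convergence that \cite{ABH} obtains under the componentwise
condition.
\end{example}

\begin{example}
Let $X=L^p[0,1]$ with $1<p<2$. Now $\kappa(s)$ and $\kappa_*(s)$ are of order
$s^{1/2}$ and $s^{(p-1)/p}$. With $\epsilon=\delta^{(p-1)/(2p-1)}$ we obtain
\[
E(\delta)\asymp\epsilon,\qquad
E_1(n,\delta)\asymp\epsilon+n^{-(p-1)/p},\qquad
E_2(n,\delta)\lesssim\epsilon+n^{-5(p-1)/2}.
\]
The last bound is sharp in $L^2([0,1];L^p)$, whose moduli are of the same orders.
In $L^1$, $L^\infty$, $\ell^1$, $c_0$ and $C[0,1]$, which are not uniformly smooth,
$E(\delta)$ does not tend to zero.
\end{example}

\begin{remark}\label{general}
The upper bounds apply to arbitrary $K$-smooth accretive operators $B_i$. Put
$T_i=(I+B_i)^{-1}$ and $A_i=I-T_i$. The zeros are unchanged, and
$T_i'(x)=(I+B_i'(T_ix))^{-1}$ shows that $T_i$ is $K$-smooth. Further,
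\[
B_i'(x^*)w_i=A_i'(x^*)v_i\qquad\text{for }v_i=w_i+B_i'(x^*)w_i ,
\]
so the joint source condition is inherited. An accretive $K$-smooth perturbation of
$B_i$ of size $\delta$ changes $T_i$ by at most $\delta$. Evaluating $A_i$ now means
one implicit step for the $i$th equation, and \eqref{pirm} becomes an implicit
PIRM.
\end{remark}

\section{CONCLUSION}

The two geometric hypotheses used for parallel regularization in Banach spaces have
separate roles. Uniform smoothness is necessary and sufficient for a uniform rate
of regularization under the joint source condition, and the modulus of convexity of
the dual gives the exact rate. Uniform convexity is not needed for this, but it
accelerates Newton-type methods from $n^{-2}$ to $\kappa(1/n)n^{-2}$.

One case remains open. In scalar $L^p$ with $1<p<2$, the accuracy and the cost for
nonsmooth data are determined above, but the optimal Newton rate is not. For one
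equation, Theorem \ref{newton} gives the residual $n^{-5/2}$, whereas the chain in
the proof of Theorem \ref{newtonlow} gives only the lower bound $n^{-2-1/p}$.

\end{document}
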